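\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newcommand{\Scan}{\operatorname{Scan}}

\begin{document}
\title{The Price of Monotonicity for Symmetric Committee Rules with Attribute Approvals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic rules that elect at most $k$ candidates when each candidate has $d$ attributes and voters approve attribute values. Kagita et al.\ proposed a greedy rule that represents every group of $n/k$ of the $n$ voters who agree on a value. They stated that it is monotone, meaning that a winner still wins when one of its values gains approvals. This is false, and we bound what any symmetric replacement can achieve. A rule is \emph{symmetric} if it is anonymous and neutral whenever the candidates have distinct approval scores.

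For every fixed $d\ge2$ there are candidate pools on which each symmetric monotone rule can leave an agreeing group of $\Omega(n(\log k)^{d-1}/k)$ voters unrepresented. For $d=2$ we match this bound on all pools with a polynomial-time rule that may leave seats empty. When $d$ grows faster than $\log^2k$, the unrepresented group can approach half of the electorate, which is tight. For representation in each dimension, on pools containing every combination of values, the optimal threshold is exactly $n/(\lceil k/d\rceil+1)$. If either monotonicity or symmetry is dropped, the threshold $n/(k+1)$ is attainable in each of these cases.
\end{abstract}

\section{Introduction}
Committee selection by approval ballots usually asks voters which candidates they accept. Kagita, Pujari, Padmanabhan and Kumar~\cite{KPPK} ask them instead which attribute values they accept, such as a region or a field of expertise. They adapt justified representation~\cite{ABC} to this model in two ways. \emph{Simple justified representation} (SJR) requires that among any $n/k$ voters who agree on a value, someone approves a value of a committee member. \emph{Compound justified representation} (CJR) requires this in the dimension on which the group agrees. Their Greedy Approval Voting (GAV) satisfies SJR. Applied to each dimension, it gives CJR when the necessary combinations of values occur among the candidates. They also state that GAV is monotone.

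Monotonicity is more demanding here than in ordinary elections, because candidates share values. One additional approval helps every candidate with that value, and each winner among them must keep its seat, even if the approval has made it redundant. We ask how much representation this costs.

The closest earlier work concerns ballots over candidates. Elkind et al.~\cite{EFSS} study candidate monotonicity for ranked ballots. S\'anchez-Fern\'andez and Fisteus~\cite{SF} study support monotonicity for approval ballots, where a voter adds a set of winners to her ballot. Of the rules they examine, the only two that always keep the whole set both fail justified representation. Their impossibility theorems concern the stronger axiom of perfect representation. Lang and Skowron~\cite{LS} study monotonicity of particular multi-attribute rules with respect to target distributions. None of these results bounds the justified representation that monotone rules can offer, and we know of no earlier bound of this kind for attribute approvals.

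A separate line of work shows that anonymity and neutrality can conflict with choosing a single outcome~\cite{Moulin,Xia}. That conflict arises at profiles with symmetries of their own. We exclude such profiles by requiring anonymity and neutrality only when all candidates have different approval scores, and we call this requirement \emph{symmetry}. Every anonymous and neutral rule that allows ties has a symmetric refinement.

\paragraph{Contributions}
We measure a rule by its \emph{gap}, the supremum of the shares of voters who agree on a value and remain unrepresented. Justified representation requires every such share to be below $1/k$. Table~\ref{tab:results} lists the results.

First, we show that for fixed $d\ge2$, on suitable pools, every symmetric monotone rule misses SJR by a factor $\Omega((\log k)^{d-1})$. There is no loss for $d=1$. Second, we construct a symmetric monotone rule that matches this bound on every pool with $d=2$. Third, we show that for $d=\omega(\log^2k)$ such rules can protect essentially only majorities. Finally, we determine the optimal CJR guarantee on product pools exactly. All lower bounds apply whether or not a rule must fill its $k$ seats. The upper bounds for $d=2$ and for product pools allow empty seats.

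\begin{table}[h]
\centering
\caption{Best worst-case gap of symmetric monotone rules with at most $k$ seats. Without either axiom, $1/(k+1)$ is attainable in every row.}
\label{tab:results}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Pools} & \textbf{Gap} & \textbf{Bound} & \textbf{Theorem}\\ \hline
All, $d=1$ & simple & $1/(k+1)$ & \ref{thm:product}\\ \hline
All, $d=2$ & simple & $\Theta((\log k)/k)$ & \ref{thm:log}, \ref{thm:upper}\\ \hline
All, fixed $d\ge3$ & simple & $\Omega((\log k)^{d-1}/k)$ & \ref{thm:log}\\ \hline
All, $d=\omega(\log^2k)$ & simple & $1/2-o(1)$ & \ref{thm:half}\\ \hline
Product pools & compound & $1/(\lceil k/d\rceil+1)$ & \ref{thm:product}\\ \hline
\end{tabular}
\end{table}

Section~2 describes the model and Section~3 the properties. Section~4 proves a structural lemma, from which Section~5 derives the lower bounds. Section~6 gives the rule for two attributes and shows that both axioms are needed. Section~7 discusses limitations and open questions.

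\section{Attribute Approval Voting}
Let $D^1,\dots,D^d$ be disjoint finite domains of \emph{values}. A \emph{pool} is a set $C\subseteq D^1\times\dots\times D^d$ of candidates. Candidate $c$ \emph{carries} the values $c[1],\dots,c[d]$, and every value has at least one carrier. A \emph{product pool} contains all combinations of values.

A \emph{profile} $P$ consists of a set $V$ of $n\ge1$ voters and, for each value $a$, the set $V_a\subseteq V$ of its \emph{supporters}. Ballots are unrestricted and may be empty. To \emph{raise} $a$ is to add some voters of $V$ to $V_a$ and change nothing else. A \emph{rule} for $(C,k)$ maps every profile to a committee $W\subseteq C$ with $|W|\le k$. It is \emph{exhaustive} if always $|W|=\min(k,|C|)$. To break a tie \emph{by name} is to use an order fixed in advance. Logarithms are to base two. Table~\ref{tab:notation} gives further notation.

\begin{table}[h]
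\centering
\caption{Notation}
\label{tab:notation}
\begin{tabular}{|l|l|}
\hline
$[q]$ & The set $\{1,\dots,q\}$\\ \hline
$|V_a|$ & The \emph{count} of value $a$\\ \hline
$V(S)$ & $\bigcup_{a\in S}V_a$, for a set $S$ of values\\ \hline
$\sum_j|V_{c[j]}|$ & The (approval) \emph{score} of candidate $c$\\ \hline
$W^j$ & $\{c[j]:c\in W\}$\\ \hline
\end{tabular}
\end{table}

We use two known procedures. The first is the greedy rule of Aziz et al.~\cite{ABC}. The second is a simplified form of the online threshold rules of Do et al.~\cite{DHLS}.

\medskip\noindent\textbf{Greedy picks.}
Given $j$ and $\ell$, pick $\min(\ell,|D^j|)$ distinct values of $D^j$ in turn. Each pick has the most supporters who approve no earlier pick. Ties go to the larger count and are then broken by name.
\begin{itemize}
\item[(G1)] Every value of $D^j$ has at most $n/(\ell+1)$ supporters who approve no pick. Indeed, if it has $\rho>0$ of them, each of the $\ell$ picks covered at least $\rho$ new voters.
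\item[(G2)] If a picked value is raised, it is picked no later than before, since the run is unchanged until it is picked.
\end{itemize}

\noindent\textbf{Scan.}
Given an ordered list $S$ of values, a set $U\subseteq V$ and a threshold $\theta>0$, go through the list. Accept a value if more than $\theta$ voters of $U$ approve it and approve no previously accepted value. The list $B=\Scan(S,U,\theta)$ of accepted values has three immediate properties.
\begin{itemize}
\item[(S1)] $|(V_a\cap U)\setminus V(B)|\le\theta$ for every $a\in S$.
\item[(S2)] $|V(B)\cap U|\ge\theta|B|$.
\item[(S3)] If $a$ is among the first $p$ accepted values, it remains so when it is raised or moved forward in the list.
\end{itemize}

\section{Properties}
\noindent\emph{\textbf{Monotonicity.}}
A rule $f$ is \emph{monotone} if $c\in f(P)$ implies $c\in f(P')$ whenever $P'$ arises from $P$ by raising a value of $c$. This is the definition of~\cite{KPPK} for a fixed electorate. Their second condition is its contrapositive.

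\medskip\noindent\emph{\textbf{Symmetry.}}
A \emph{relabelling} $\pi$ renames the voters and permutes each domain so that $C$ is mapped onto itself. A profile is \emph{tie-free} if no two candidates have the same score. A rule is \emph{symmetric} if $f(\pi P)=\pi f(P)$ for every relabelling $\pi$ and every tie-free $P$.

\medskip
Electing the $k$ highest scores, with ties broken by name, is both symmetric and monotone. Any anonymous and neutral rule that returns several tied committees becomes symmetric if we list the candidates by score, then by name, and select the lexicographically first of those committees.

\begin{Definition}
The \emph{simple gap} and the \emph{compound gap} of $W$ at $P$ are
\[
\gamma_S(W,P)=\max_a\frac{|V_a\setminus V(W^1\cup\dots\cup W^d)|}{n},\qquad
\gamma_C(W,P)=\max_{j}\max_{a\in D^j}\frac{|V_a\setminus V(W^j)|}{n}.
\]
The gaps $\gamma_S(f)$ and $\gamma_C(f)$ of a rule are the suprema of these quantities over all $P$, with $W=f(P)$.
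\end{Definition}

Clearly $\gamma_S\le\gamma_C$. A committee satisfies SJR exactly when $\gamma_S(W,P)<1/k$, and CJR exactly when $\gamma_C(W,P)<1/k$.

GAV repeatedly elects a candidate carrying a value with the most remaining supporters. It then removes all voters who approve some value of that candidate, and restores the electorate if nobody remains.

\begin{Lemma}
GAV is not monotone for $d=k=2$, however its ties are broken.
\end{Lemma}
\begin{proof}
Let $c_1=(a_1,x)$, $c_2=(a_2,x)$ and $c_3=(a_3,y)$. Four voters approve only $a_1$, three only $a_2$, and two only $a_3$. GAV elects $c_1$ and $c_2$. Now let two supporters of $a_2$ also approve $x$. They are removed when $c_1$ is elected, so $c_3$ takes the second seat. Raising a value of $c_2$ has made it lose.
\end{proof}

\section{Downward Closure}
The lower bounds use two kinds of pool. In the product pool $\Pi(q,r)$, the candidates are indexed by $[q]^r$, and candidate $c$ carries the values $(j,c_j)$ for $j\in[r]$. In the \emph{grid pool} $G(q,r,t)$, they are indexed by $[q]^r\times[t]$. Candidate $c$ again carries $(j,c_j)$ for $j\in[r]$, and in dimension $r+1$ it has a \emph{private} value that no other candidate carries.

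For $j\in[r]$ and $i\in[q-1]$, let $\pi_{j,i}$ exchange $i$ and $i+1$ in coordinate $j$, with private values following their candidates. A profile is \emph{balanced} if all candidates have the same score and every $\pi_{j,i}$ preserves the profile up to renaming voters. A committee is \emph{downward closed} if decreasing any of the first $r$ coordinates of a member gives another member.

We use the product Ramsey theorem~\cite[Section~5.1]{GRS} in the following form. \emph{For all positive integers $r,q,K$ there is an $N$ such that, whenever the $r$-tuples of $q$-subsets of $[N]$ are coloured with $K$ colours, there are $(q+1)$-sets $Z_1,\dots,Z_r\subseteq[N]$ for which all tuples $(X_1,\dots,X_r)$ with $X_j\subset Z_j$ have the same colour.} Using Ramsey's theorem to make an algorithm depend only on the order of its inputs is a classical device; see Yao~\cite{Yao}.

\begin{Lemma}\label{lem:down}
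Let $f$ be a symmetric monotone rule with at most $k$ seats on $\Pi(q,r)$ or $G(q,r,t)$, and let $P_0$ be balanced. For $\gamma\in\{\gamma_S,\gamma_C\}$,
\[
\gamma(f)\ge\min\{\gamma(W,P_0): W\text{ is downward closed and }|W|\le k\}.
\]
\end{Lemma}
\begin{proof}
We treat the grid pool. For the product pool, put $t=1$ and omit the private values. Take $N$ from the Ramsey theorem with $K=2^{|C|}$. Fix an integer $b>\max(N,t)$, put $E=Nb^r$, and let $M$ be any positive integer.

For a tuple $X$ of $q$-subsets of $[N]$, write $X_j=\{x_{j,1}>\dots>x_{j,q}\}$. The profile $P(X)$ consists of $M$ copies of $P_0$ and $E$ numbered extra voters. The first $b^jx_{j,i}$ extra voters approve $(j,i)$, and the first $c_{r+1}$ approve the private value of $c$. Up to a common additive constant, the score of $c$ is
\[
c_{r+1}+\sum_{j=1}^r b^jx_{j,c_j}.
\]
The base-$b$ digits of this number determine $c$, so $P(X)$ is tie-free. Colour $X$ by $f(P(X))$. We obtain sets $Z_1,\dots,Z_r$ and a committee $W$ such that $f(P(X))=W$ whenever $X_j\subset Z_j$ for all $j$.

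Suppose that $c\in W$ has $c_j=i+1\ge2$ for some $j\le r$. Write $Z_j=\{z_1>\dots>z_{q+1}\}$. Choose $X$ and $X'$ inside $(Z_1,\dots,Z_r)$, equal outside coordinate $j$, with
\[
X_j=Z_j\setminus\{z_i\},\qquad X'_j=Z_j\setminus\{z_{i+2}\}.
\]
Their entries in positions $i,i+1$ are $(z_{i+1},z_{i+2})$ and $(z_i,z_{i+1})$, respectively, and all other entries agree.

In $P(X)$, raise the value $(j,i+1)$ so that the first $b^jz_i$ extra voters approve it. Call the result $P'$. Monotonicity gives $c\in f(P')$. The two entries are now $(z_{i+1},z_i)$. Moreover, $\pi_{j,i}$ preserves $P_0$ up to renaming voters, and it does not change the last coordinate of a candidate. Hence $P'$ is $\pi_{j,i}P(X')$ up to renaming voters, and symmetry gives $f(P')=\pi_{j,i}W$. So $\pi_{j,i}c\in W$, which shows that $W$ is downward closed.

If $P_0$ has $n_0$ voters, counting only voters in its copies gives
\[
\gamma(f)\ge\gamma(W,P_0)\,\frac{Mn_0}{Mn_0+E}.
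\]
Since $E$ does not depend on $M$, letting $M\to\infty$ proves the claim.
\end{proof}

\section{Justified Representation}
\subsection{Simple justified representation}
By Lemma~\ref{lem:down}, it suffices to find a balanced profile that every downward closed committee serves badly. Our voters approve random boxes of equal expected volume and many different shapes. A downward closed committee has to pay for each shape separately. The use of dyadic boxes of equal volume is familiar from discrepancy theory~\cite{Roth}.

\begin{Theorem}\label{thm:log}
Let $d,k\ge2$. On the $d$-dimensional pool $G(k+1,d-1,k+1)$, every symmetric monotone rule $f$ with at most $k$ seats has
\[
\gamma_S(f)\ge\frac1{8k}\left(\frac{\log k}{32(d-1)^2}\right)^{d-1}.
\]
In particular, for fixed $d\ge2$ and all sufficiently large $k$, no such rule satisfies SJR.
\end{Theorem}
\begin{proof}
Put $r=d-1$, and let $L$ be the least positive integer with $(L2^{L-1})^r\ge4k$. Then $L\ge2$.

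Draw a random voter as follows. Choose $s$ uniformly from $[L]^r$ and put
\[
p_j=\frac{2^{-s_j}}{4r}\quad(j\le r),\qquad p_d=2^{s_1+\dots+s_r-rL}.
\]
For each $j\in[d]$, include each element of $[k+1]$ in a set $A_j$ with probability $p_j$, all independently. The voter approves exactly the private values of the candidates in $A=A_1\times\dots\times A_d$. All probabilities are rational, so some finite profile $P_0$ has exactly this distribution of ballots. For every $s$, each candidate lies in $A$ with probability
\[
\delta=p_1\cdots p_d=(4r)^{-r}2^{-rL}.
\]
The distribution is invariant under every $\pi_{j,i}$, so $P_0$ is balanced.

Let $W$ be downward closed with $|W|\le k$, and let $H$ be the event $A\cap W\ne\emptyset$. We claim that $\Pr[H]\le1/2$. Define the pairwise disjoint boxes
\[
Q_s=\prod_{j=1}^r\{2^{s_j-1}+1,\dots,2^{s_j}\},\qquad\text{so that}\qquad p_d=2^{-r(L-1)}|Q_s|.
\]
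Condition on $s$. The probability that some $A_j$ with $j\le r$ contains an element at most $2^{s_j}$ is at most $\sum_{j\le r}2^{s_j}p_j=1/4$. Suppose that this does not happen and that $H$ occurs. A candidate $c\in A\cap W$ then has $c_j>2^{s_j}$ for all $j\le r$. By downward closure, $Q_s\times\{\tau\}\subseteq W$ for $\tau=c_d\in A_d$. A union bound over $\tau$ gives
\begin{align*}
\Pr[H\mid s]&\le\tfrac14+p_d\,\bigl|\{\tau:Q_s\times\{\tau\}\subseteq W\}\bigr|\\
&\le\tfrac14+2^{-r(L-1)}\bigl|W\cap(Q_s\times[k+1])\bigr|.
\end{align*}
The boxes are disjoint, so averaging over $s$ gives
\[
\Pr[H]\le\frac14+\frac{k}{(L2^{L-1})^r}\le\frac12.
\]

Since $|W|\le k$, there is a candidate $c^*$ that differs from every member of $W$ in every coordinate. Given $s$, the events $c^*\in A$ and $H$ depend on disjoint sets of independent choices. Therefore
\[
\Pr[c^*\in A\text{ and not }H]=\delta\,(1-\Pr[H])\ge\delta/2.
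\]
These voters approve the private value of $c^*$ and no value of $W$. Lemma~\ref{lem:down} gives $\gamma_S(f)\ge\delta/2$.

By the minimality of $L$ we have $((L-1)2^{L-2})^r<4k$, and hence
\[
\frac\delta2>\frac1{8k}\left(\frac{L-1}{16r}\right)^r.
\]
Finally, $L\le2^{L-1}$ implies $4^{r(L-1)}\ge4k$, so $L-1\ge(\log k)/(2r)$.
\end{proof}

With many attributes, $k$ seats guarantee hardly more than one seat does.

\begin{Theorem}\label{thm:half}
Let $d\ge2$. On the $d$-dimensional pool $G(2,d-1,1)$, every symmetric monotone rule $f$ with at most $k$ seats has
\[
\gamma_S(f)\ge\frac12-\frac{1+\log k}{\sqrt{d-1}}.
\]
On every pool and for every $k\ge1$, some exhaustive symmetric monotone rule has simple gap at most $1/2$.
\end{Theorem}
\begin{proof}
Put $r=d-1$ and identify the candidates with $\{1,2\}^r$. Take one voter for each $v\in\{1,2\}^r$. She approves the private values of the candidates at Hamming distance less than $r/2$ from $v$. This profile is balanced.

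Let $W$ be downward closed with $|W|\le k$. A member with $u$ twos forces $2^u$ members, so every member has at most $h=\lfloor\log k\rfloor$ twos. A voter with more than $r/2+h$ twos approves the private value of $(2,\dots,2)$ and no value of $W$. The number of twos of a random voter is binomial. It is at least $r/2$ with probability at least $1/2$, and it takes each value with probability at most $1/\sqrt r$. So these voters form a share of at least $1/2-(h+1)/\sqrt r$. Apply Lemma~\ref{lem:down}.

For the upper bound, sort the $d$ counts of each candidate in decreasing order. Elect the $\min(k,|C|)$ candidates with the lexicographically largest vectors, breaking ties by name. On a tie-free profile the vectors are distinct, so the rule is symmetric. Raising a value improves the vectors of its carriers and preserves their relative order, so the rule is monotone. The first candidate carries a value $a^*$ of maximum count. Every value $a$ then has $|V_a\setminus V_{a^*}|\le\min(|V_{a^*}|,n-|V_{a^*}|)\le n/2$.
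\end{proof}

\subsection{Compound justified representation}
On a product pool a CJR committee always exists, because one seat can serve all $d$ dimensions~\cite{KPPK}. In the worst case, a symmetric monotone rule can use only one of its seats in this way.

\begin{Theorem}\label{thm:product}
Let $d,k\ge1$ and $\ell=\lceil k/d\rceil$. On $\Pi(\ell+1,d)$, every symmetric monotone rule with at most $k$ seats has compound gap at least $1/(\ell+1)$. On every $d$-dimensional product pool, some such rule has compound gap at most $1/(\ell+1)$. In particular, for $d\ge2$ and $k\ge4$, no symmetric monotone rule on $\Pi(\ell+1,d)$ satisfies CJR.
\end{Theorem}
\begin{proof}
Take one voter for each $v\in[\ell+1]^d$, who approves $(j,v_j)$ for every $j$. This profile is balanced. A downward closed committee that carries every value contains all vectors with at most one coordinate above $1$. There are $d\ell+1>k$ of these. So a downward closed committee of size at most $k$ misses some value $(j,i)$. Its supporters form a share $1/(\ell+1)$ and approve nothing else in dimension $j$. Lemma~\ref{lem:down} gives the lower bound. For $d\ge2$ and $k\ge4$ we have $\ell+1<k$, which gives the last assertion.

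For the upper bound, make greedy picks with parameter $\ell$ in each dimension. Elect every candidate whose values are all picks and, in all but at most one dimension, first picks. This takes at most $d(\ell-1)+1\le k$ seats, and (G1) bounds the gap. Raising a value does not affect the other dimensions. By (G2), a raised pick remains a pick and a raised first pick remains first, so the rule is monotone. On a tie-free profile of a product pool, the values in each dimension have distinct counts. Names are then never used, so the rule is symmetric.
\end{proof}

\section{Monotone Greedy Rules}
\subsection{An optimal rule for two attributes}
\begin{Theorem}\label{thm:upper}
For every two-dimensional pool and every $k\ge2$, there is a symmetric monotone rule with at most $k$ seats, computable in polynomial time, whose compound gap is at most $20(\log k)/k$.
\end{Theorem}

Together with Theorem~\ref{thm:log}, this places the optimal worst-case gap for $d=2$, simple or compound, between $(\log k)/(256k)$ and $20(\log k)/k$.

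For $k<10$ the bound exceeds one, so assume $k\ge10$ and put
\[
h=\lfloor\log(k/10)\rfloor,\qquad\Delta=n/2^h.
\]
We describe how to serve dimension~1. Call $a\in D^1$ and $x\in D^2$ \emph{partners} if $(a,x)\in C$. Values of $D^1$ with several partners and those with one partner are handled by separate rules. When there are several, one partner determines when the value is considered, and a different one is elected with it.

\begin{Lemma}\label{lem:many}
There is a symmetric monotone polynomial-time rule electing a set $W$ of at most $2^h$ candidates such that $|V_a\setminus V(W^1)|\le\Delta$ for every $a\in D^1$ with at least two partners.
\end{Lemma}
\begin{proof}
Join two values of $D^2$ by an edge if they have the same count and a common partner. Colour this graph in name order, giving each vertex the least positive integer not used by an earlier neighbour. The \emph{key} $\kappa(x)$ is the pair (count, colour), compared lexicographically. The partners of any $a\in D^1$ have distinct keys. Let $\kappa^-(a)$ be the least of these keys, and let $x^+(a)$ be the partner with the greatest.

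Let $S$ list the values of $D^1$ with at least two partners by increasing $\kappa^-$, then by decreasing count, then by name. Elect $(a,x^+(a))$ for each $a\in\Scan(S,V,\Delta)$. The size and representation bounds follow from (S2) and (S1).

\emph{Symmetry.} On a tie-free profile the graph has no edges, so all colours are~1. Two listed values with the same $\kappa^-$ and the same count would have carriers of equal score. Hence names play no role.

\emph{Monotonicity.} Let $(a,x)$ be elected. Raising $a$ changes no key and can only move $a$ forward, so (S3) applies. Now raise $x$, whose old key is $(w,p)$. Values of count below $w$ keep their keys. The values of count $w$ lose the vertex $x$, which had colour $p$. Whether a vertex receives a colour below $p$, and which one, depends only on its earlier neighbours with colours below $p$. By induction in name order, the colour classes $1,\dots,p-1$ among the values of count $w$ are unchanged.

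Thus the same values have keys below $(w,p)$ as before, and their keys are unchanged. Since $\kappa^-(a)<(w,p)$, the list is unchanged up to and including $a$, and $a$ is still accepted. Finally, $x$ now has the strictly largest count among the partners of $a$, so $x^+(a)=x$.
\end{proof}

The remaining values are the ones used in Theorem~\ref{thm:log}. We group them by their only partner and select whole groups in rounds. A selected group also receives the seats it could have obtained in any later round. The numbers of these extra seats decrease geometrically, at the cost of increasing the threshold by $\Delta$ in each round.

\begin{Lemma}\label{lem:stars}
There is a symmetric monotone polynomial-time rule electing a set $W$ of at most $2^{h+2}$ candidates such that $|V_a\setminus V(W^1)|\le(h+1)\Delta$ for every $a\in D^1$ with exactly one partner.
\end{Lemma}
\begin{proof}
The \emph{star} $S_x$ lists the values whose only partner is $x$, by decreasing count. Order the nonempty stars by decreasing $\max_{a\in S_x}(|V_a|+|V_x|)$. Ties in both orders are broken by name. For $U\subseteq V$ and $\theta\ge0$, define the \emph{excess} of $x$ by the linear program
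\[
e_x(U,\theta)=\min\Bigl\{\sum_{v\in U}y_v:\ y\in[0,1]^U,\ \sum_{v\in V_a\cap U}(1-y_v)\le\theta\ \text{ for all }a\in S_x\Bigr\}.
\]
It has three properties.
\begin{itemize}
\item[(E1)] $|V(T)\cap U|\le e_x(U,\theta)+\theta|T|$ for $T\subseteq S_x$. To see this, write $1=y_v+(1-y_v)$ and sum over $V(T)\cap U$.
\item[(E2)] If $B=\Scan(S_x,U',\theta)$ and $U\subseteq U'$, then $e_x(U,\theta)\le|V(B)\cap U|$. By (S1), the indicator of $V(B)\cap U$ is feasible.
\item[(E3)] The excess does not decrease when $U$ or any $V_a$ grows, since a feasible solution of the larger program restricts to one of the smaller.
\end{itemize}

\emph{The rule.} A \emph{run} starts with $U=V$ and has rounds $i=1,\dots,h$. Let $U_i$ denote $U$ after round $i$, with $U_0=V$. In round $i$, visit the stars not yet chosen, in order. Choose $x$ if the current set $U$ satisfies
\[
e_x(U,i\Delta)>n/2^i.
\]
In that case remove $V(B_x)$ from $U$, where $B_x=\Scan(S_x,U_{i-1},i\Delta)$. Note that this scan uses the set from the start of the round.

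Let $U_i^{-x}$ be the corresponding sets in the run with the star $S_x$ deleted. Suppose that $x$ is chosen in round $i$ of the full run. For every $m\in\{i,\dots,h\}$, elect the carriers of the first $2^{h-m+1}$ values of
\begin{equation}\label{eq:scan}
\Scan(S_x,U^{-x}_{m-1},m\Delta),
\end{equation}
or of all its values if there are fewer. This takes polynomial time. No names are used on a tie-free profile, so the rule is symmetric.

\emph{Size.} A star chosen in round $i$ removes more than $n/2^i$ voters from $U$, by (E2). It receives fewer than $2^{h-i+2}$ seats. Each voter is removed at most once, so at most $2^{h+2}$ seats are used.

\emph{Representation.} If $x$ is not chosen in rounds $1,\dots,i$, then
\begin{equation}\label{eq:inv}
e_x(U_i,i\Delta)\le n/2^i.
\end{equation}
This is trivial for $i=0$ and follows from (E3) otherwise. Suppose that $x$ is chosen in round $i$. By (S2), (E1) and~\eqref{eq:inv},
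\[
i\Delta|B_x|\le|V(B_x)\cap U_{i-1}|\le n/2^{i-1}+(i-1)\Delta|B_x|,
\]
so $|B_x|\le2^{h-i+1}$. The runs with and without $S_x$ agree until $x$ is chosen. Thus $U^{-x}_{i-1}=U_{i-1}$, and the term $m=i$ elects the carriers of all of $B_x$. It follows that every voter outside $U_h$ approves a value in $W^1$.

A value in a chosen star has at most $h\Delta$ supporters in $U_h$, by (S1). A value in any other star has at most $n/2^h+h\Delta=(h+1)\Delta$, by (E1) and~\eqref{eq:inv}.

\emph{Monotonicity.} Let $x$ be chosen in round $i$, and let $(a,x)$ be elected through the term $m\ge i$. Raise $a$ or $x$. The other stars keep their supporters and their relative order, so the run without $S_x$ is unchanged. The star $S_x$ can only move forward.

If $x$ is now not chosen before round $i$, the new run agrees with the run without $S_x$ until $x$ is visited in round $i$. The set $U$ at that visit contains the set at the old visit, so $x$ is chosen by (E3). In either case $x$ is chosen by round $i$, and the term $m$ is still used. Its voter set in~\eqref{eq:scan} is unchanged, and $a$ can only have gained supporters and moved forward. By (S3), $(a,x)$ is still elected.
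\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemmas~\ref{lem:many} and~\ref{lem:stars}, apply them again with the dimensions exchanged, and take the union of the four outputs. A union of symmetric monotone rules is symmetric and monotone. It uses at most $10\cdot2^h\le k$ seats. Its compound gap is at most $(h+1)/2^h\le20(\log k)/k$, because $2^h>k/20$ and $h+1\le\log k$.
\end{proof}

\subsection{Dropping one of the axioms}
\begin{Proposition}\label{prop:drop}
Simple gap at most $1/(k+1)$ on every pool, and compound gap at most $1/(k+1)$ on every product pool, are attainable by symmetric rules. They are also attainable by monotone rules.
\end{Proposition}
\begin{proof}
\emph{Symmetric rules.} Use GAV with ties broken by score and then by name. The argument for (G1) bounds its simple gap. On a product pool, make greedy picks with parameter $k$ in each dimension. For $p\in[k]$, elect the candidate formed by the $p$-th picks, using the first pick in any dimension that has fewer than $p$.

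\emph{Monotone rules.} Fix an order $c_1,c_2,\dots$ of the candidates. Let $O_i$ be the set of values whose \emph{last} carrier is $c_i$. Elect $c_i$ if more than $n/(k+1)$ voters of $V(O_i)$ lie in no $V(O_{i'})$ with $i'<i$ and $c_{i'}$ elected. At most $k$ candidates are elected, and the simple gap is at most $1/(k+1)$. No value of $c_i$ belongs to an earlier $O_{i'}$. Raising it therefore leaves all earlier decisions unchanged, and the rule is monotone. As in~\cite{DHLS}, it can be made exhaustive by electing all remaining candidates once they fit into the free seats. The same argument shows that it stays monotone.

On a product pool, compute $\Scan(D^j,V,n/(k+1))$ in name order for each $j$. Each scan accepts at most $k$ values. For $p\in[k]$, elect the candidate whose $j$-th value is the $p$-th value accepted in dimension $j$, or the last value of $D^j$ if fewer are accepted. By (S1), the compound gap is at most $1/(k+1)$. Raising a value of this candidate affects no earlier decision in its scan, so the same candidate is formed for $p$.
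\end{proof}

\section{Conclusions and Discussion}
Shared attribute values create a conflict between monotonicity and justified representation for symmetric rules. With empty seats allowed, the loss in SJR is a factor $\Theta(\log k)$ for two attributes. It is at least of order $(\log k)^{d-1}$ for every fixed $d$. For CJR on product pools the loss is asymptotically a factor $d$. The constants in Theorems~\ref{thm:log} and~\ref{thm:upper} have not been optimized, and the Ramsey argument uses very large electorates.

The precise form of symmetry matters for Theorems~\ref{thm:log} and~\ref{thm:half}. In their proofs the candidates have distinct scores, but some private values have equal counts. Suppose that names may also be used whenever two values have equal counts. One can then make $\lfloor k/d\rfloor$ greedy picks per dimension and elect the highest-scoring carrier of each. By (G1) and (G2), this rule is monotone and has gap at most $1/(\lfloor k/d\rfloor+1)$. Theorem~\ref{thm:product} holds even under this weaker symmetry, since all values have distinct counts in the profiles $P(X)$ used for it.

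Three questions remain open. We have no matching upper bound for fixed $d\ge3$. We do not know whether the bound of Theorem~\ref{thm:upper} can be attained while filling every seat, as arbitrary completion can destroy monotonicity. Finally, the monotone rules of Proposition~\ref{prop:drop} need not produce nested committees as $k$ grows. We do not know whether SJR, monotonicity and committee monotonicity are compatible without symmetry.

\end{document}
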